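# Global Optimality at the Exact Rank for Low-Rank Graph-Based Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**—Graph clustering can be relaxed to an optimization over positive semidefinite stochastic matrices, and the factorization $X=YY^T$ with $p$ columns makes the relaxation scalable. The available guarantee for the factorized problem covers only those second-order critical points that turn out to be rank deficient. This paper replaces rank deficiency by a spectral condition that can be established before the problem is solved. For similarity graphs with any fixed number $K$ of clusters and degrees of order at least $\log n$, and for an explicit range of the trace penalty, every second-order critical point is globally optimal as soon as $p\ge K$. This number of columns is the smallest possible. A second analysis reaches the sharp threshold for exact recovery. There, the same conclusion holds for two clusters, while for more clusters every point that is optimal in a ball of vanishing radius is globally optimal. A construction shows that this radius cannot be zero for worst-case noise, however large $p$ is.

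**Index Terms**—Low-rank factorization, graph-based clustering, non-convex optimization, doubly stochastic matrices, stochastic block model.

## 1 INTRODUCTION

Semidefinite relaxations recover planted clusters under weak assumptions, but their $n\times n$ variable is too large for many graphs. Since the desired solution has rank $K$, the number of clusters, it is natural to write $X=YY^T$ and to search for an $n\times p$ matrix $Y$. The search is then non-convex, and one needs to know which values of $p$ make a local method reliable.

For positive semidefinite stochastic matrices, Douik and Hassibi [1, Theorem 2] show that a second-order critical point with $\mathrm{Rank}(Y)<p$ satisfies the optimality conditions of the original problem. This test applies only after $Y$ has been computed, and it says nothing about critical points of full column rank. In particular, the desired solution fails it at $p=K$. This manuscript gives conditions on the data under which $p=K$, and every larger $p$, is sufficient.

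### 1.1 Related Work

The rank deficiency criterion originates in [2], [3]. The authors in [4] turn it into an a priori bound for generic linear costs by bounding the nullity of the dual slack matrix. The extension to inequalities in [5] requires $p(p+1)/2$ to exceed the largest number of independent constraints that can be active together. For stochastic matrices this number is $n(n+1)/2$, attained at the identity, so the bound reads $p>n$. The recent approximation bounds in [6] allow entry-wise inequalities but not row sums. Their general a priori form requires $p$ to exceed the maximum degree of the constraint graph, which is complete here.

Much smaller ranks are known to suffice for two communities when only the diagonal of $X$ is constrained. Following [7], [8], the author in [9] reaches the exact recovery threshold with $p=2$. For $K$-means with the stronger constraint $Y\ge0$, local convergence is proved in [10], and the absence of spurious second-order points is assumed in [11]. The examples in [12] show that sign constraints can create spurious minima. To the best of our knowledge, no earlier result excludes spurious minima at a rank independent of $n$ under the constraints of [1].

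On the convex side, the clustering program used in [1] is analyzed in [13]. The threshold for exact recovery is established in [18] and attained by semidefinite programming in [16], [17]. This paper borrows the dual certificate of [14], [15], the leave-one-out technique of [19], [20], and the centering of the factor, which also appears in [11].

### 1.2 Contributions

The multipliers of the entry-wise constraints need not be unique. The starting observation is that their row sums are unique and explicit, so that every slack matrix is one known matrix plus a graph Laplacian. Four results follow.

1. Theorem 1 replaces rank deficiency by a count of eigenvalues. It holds for every smooth objective and does not need unique multipliers.
2. Theorem 2, the main result, shows that all second-order critical points are global solutions for every $p\ge K$ in a random model with $K$ clusters and degrees as small as a constant times $\log n$.
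3. Theorem 3 and Corollary 1 allow small trace penalties and reach the sharp recovery threshold. The guarantee is exact for $K=2$ and holds up to a vanishing radius for $K\ge3$.
4. Theorem 4 shows that the hypotheses of Theorem 3 permit spurious local minima for every $K\ge3$ and $p\ge\max(K,4)$.

The manuscript proceeds as follows. Section 2 sets up the problem and proves the spectral condition. Section 3 proves the main theorem. Section 4 treats the recovery threshold, Section 5 constructs the spurious minima, and Section 6 concludes.

## 2 OPTIMALITY CONDITIONS FOR POSITIVE SEMIDEFINITE STOCHASTIC MATRICES

This section states the two problems and describes the multipliers of the factorized one. It then records a growth inequality for the original problem.

### 2.1 Problem Formulation

Let $g$ be a twice continuously differentiable function on the symmetric $n\times n$ matrices. The original problem and its factorization are

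$$\min_{X\in\mathcal F}\ g(X),\qquad \mathcal F=\{X:\ X\succeq0,\ X\ge0,\ X\mathbf 1=\mathbf 1\},\tag{1}$$

$$\min_{Y\in\mathbb R^{n\times p}}\ g(YY^T)\quad\text{s.t.}\quad YY^T\ge0,\quad YY^T\mathbf 1=\mathbf 1.\tag{2}$$

### 2.2 Notation and Terminology

The symbols $\succeq$, $\ge$ and $\odot$ denote the semidefinite order, the entry-wise order and the entry-wise product. For a matrix $M$, the $i$-th row is $M_i$, the operator norm is $\|M\|$, and the $k$-th largest singular value is $s_k(M)$. The largest Euclidean row norm is $\|M\|_{2,\infty}$, and the largest absolute row sum is $\|M\|_\infty$. With $J=\mathbf 1\mathbf 1^T/n$, every $X\in\mathcal F$ satisfies $J\preceq X\preceq I$.

The nodes are partitioned into $K\ge2$ clusters $\mathcal C_a$ with sizes $n_a$ and indicator vectors $\mathbf 1_a$. Put $h_a=\mathbf 1_a/n_a$, and let $U$ have the columns $\mathbf 1_a/\sqrt{n_a}$. The partition matrix is $P=UU^T\in\mathcal F$, and

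$$Q=I-P=\sum_a\frac1{2n_a}\sum_{i,j\in\mathcal C_a}(e_i-e_j)(e_i-e_j)^T.\tag{3}$$

Several statements involve a parameter $\theta\in(0,1/2)$ with $n_a\ge\theta n$, so that $K\le1/\theta$. In those statements and their proofs, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $\theta$, and "small" means below a positive constant that depends only on $\theta$.

### 2.3 Critical Points and a Spectral Optimality Condition

For a feasible $Y$, write $X=YY^T$ and $G=\mathrm{Grad}\,g(X)$. A *slack matrix* at $Y$ is a matrix

$$S=G+\sigma\mathbf 1^T+\mathbf 1\sigma^T-\Phi\quad\text{with}\quad SY=0,\quad\Phi=\Phi^T\ge0,\quad\Phi\odot X=0 .$$

It satisfies

$$\langle G,X'-X\rangle=\langle S,X'\rangle+\langle\Phi,X'\rangle\qquad\text{for all }X'\in\mathcal F.\tag{4}$$

The point $Y$ is *first-order critical* if it has a slack matrix. It is *second-order critical* if, in addition, for each $Z\in\mathbb R^{n\times p}$ with $YZ^T=0$ some slack matrix satisfies $\mathrm{Tr}(Z^TSZ)\ge0$. The second-order conditions of [1], [5] imply this one, so the results below cover them.

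Local minimizers are covered as well. Indeed, the Mangasarian–Fromovitz qualification holds at every feasible $Y$. If $(\sigma\mathbf 1^T+\mathbf 1\sigma^T)Y=0$, multiplication by $Y^T\mathbf 1$ gives $(nI+\mathbf 1\mathbf 1^T)\sigma=0$, so the equality constraints are independent. The direction $(J-I)Y$ changes $X$ at the rate $2(J-X)$, which preserves the row sums and increases every zero entry. Under this qualification, a local minimizer has multipliers, and each critical direction has a multiplier for which the Hessian of the Lagrangian is non-negative along it [21, Chapter 5]. A direction with $YZ^T=0$ is critical, and the Hessian along it is $2\,\mathrm{Tr}(Z^TSZ)$.

**Lemma 1.** *At a first-order critical point, all slack matrices have the same $\sigma$ and the same $d=\Phi\mathbf 1$, namely*

$$\sigma=-(I+X)^{-1}\mathrm{diag}(GX),\qquad d=G\mathbf 1+n\sigma-\tfrac12\langle G,X\rangle\mathbf 1.\tag{5}$$

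*Furthermore, for all $i,j$,*

$$d_i\le\mathcal D_i(G):=(G\mathbf 1)_i-\tfrac12\langle G,X\rangle+\tfrac n2(XGX)_{ii}-n(GX)_{ii},\tag{6}$$

$$(e_i-e_j)^TGX(e_i-e_j)\le0.\tag{7}$$

*Proof:* The equation $SX=0$ reads

$$\Phi X=GX+\sigma\mathbf 1^T+\mathbf 1(X\sigma)^T.$$

The left-hand side is entry-wise non-negative and has a zero diagonal. This gives (7) and $\sigma+X\sigma=-\mathrm{diag}(GX)$. Summing the entries of the latter gives $\mathbf 1^T\sigma=-\frac12\langle G,X\rangle$, and $S\mathbf 1=SX\mathbf 1=0$ then gives the formula for $d$. Finally,

$$0\le(X\Phi X)_{ii}=(XGX)_{ii}+2(X\sigma)_i .$$

Hence $\sigma_i\le\frac12(XGX)_{ii}-(GX)_{ii}$, which proves (6). □

**Theorem 1.** *Let $Y$ be first-order critical, and let $k$ be the number of non-positive eigenvalues of*

$$T=G+\sigma\mathbf 1^T+\mathbf 1\sigma^T-\mathrm{Diag}(d),$$

*with $\sigma$ and $d$ given by (5). Then $\mathrm{Rank}(Y)\le k$. If $Y$ is second-order critical and $p\ge k$, then some slack matrix is positive semidefinite. In that case $X$ satisfies the Karush–Kuhn–Tucker conditions of (1), and it solves (1) when $g$ is convex.*

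*Proof:* For every slack matrix, $S-T=\mathrm{Diag}(\Phi\mathbf 1)-\Phi$ is a graph Laplacian. Hence $S\succeq T$, and $S$ has at most $k$ non-positive eigenvalues. The rank bound follows from $SY=0$.

By Lemma 1, the slack matrices form a compact convex set. Let $(S_0,M_0)$ be a saddle point of $\langle S,M\rangle$, maximized over slack matrices and minimized over $M\succeq0$ of unit trace. Its value $v$ is the smallest eigenvalue of $S_0$. The range of $M_0$ lies in the corresponding eigenspace, and $\langle S,M_0\rangle\le v$ for every slack matrix.

Suppose that $v<0$. Counting the non-positive eigenvalues of $S_0$ gives

$$\mathrm{Rank}(M_0)\le k-\mathrm{Rank}(Y)\le\dim\ker Y .$$

Therefore $M_0=ZZ^T$ for an $n\times p$ matrix $Z$ whose rows lie in $\ker Y$. This $Z$ contradicts second-order criticality. Thus $S_0\succeq0$, and (4) gives optimality for convex $g$. □

When the multiplier is unique, $M_0$ can be taken of rank one, and the same argument returns the rank deficiency criterion of [1].

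### 2.4 Clustered Gradients

For a symmetric $G$, a node $i\in\mathcal C_a$ and a cluster $b\ne a$, define the margin

$$m_{ib}(G)=(e_i-h_a)^TG(e_i-h_a)-(e_i-h_b)^TG(e_i-h_b).$$

Equivalently, $m_{ib}=2e_i^TG(h_b-h_a)+h_a^TGh_a-h_b^TGh_b$.

The matrix $G$ is called *$(\theta,\epsilon)$-clustered* if all $n_a\ge\theta n$ and the following hold.

- $G=\Lambda-B-E$, where $\Lambda\succeq\theta I$ is diagonal and constant on each cluster, $B=PBP$ is symmetric, and $\|E\|\le\epsilon$.
- $\|G\|\le1/\theta$, and $\|G\mathbf 1_b\|_\infty\le1/\theta$ for all $b$.
- All margins are at least $\theta/n$.

In particular, $QGQ\succeq(\theta-\epsilon)Q$ and $\|QGP\|\le\epsilon$.

For $X\in\mathcal F$, let $\ell_i\in[0,1]$ be the sum of the entries of row $i$ outside the cluster of $i$. Put

$$\mu=\frac1n\sum_i\ell_i,\qquad\nu=\mathrm{Tr}(QX).$$

Then $\mu=\nu=0$ only for $X=P$. The next lemma is a quantitative form of the certificate in [14], [15].

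**Lemma 2.** *If $G$ is $(\theta,\epsilon)$-clustered and $\epsilon$ is small, then $\langle G,X-P\rangle\gtrsim\mu+\nu$ for all $X\in\mathcal F$. If this hypothesis holds for every gradient of $g$ on $\mathcal F$, then $P$ is the unique solution of (1).*

*Proof:* All margins lie between $\theta/n$ and $O(1/n)$. The average of $m_{ib}$ over $\mathcal C_a$ is $\delta_{ab}=-(h_a-h_b)^TG(h_a-h_b)$, which is symmetric in $a,b$. For $i\in\mathcal C_a$ and $j\in\mathcal C_b$, define

$$\Psi_{ij}=\frac{m_{ib}m_{ja}}{2\delta_{ab}}\ \text{ if }a\ne b,\qquad\Psi_{ij}=0\ \text{ if }a=b,\qquad w_i=\tfrac12h_a^TGh_a-(Gh_a)_i .$$

Since $(\Psi h_b)_i=m_{ib}/2$ for $b\neq a$, the matrix $S^*=G+w\mathbf 1^T+\mathbf 1w^T-\Psi$ annihilates every $h_b$. Hence $S^*=Q(G-\Psi)Q$.

The entries of $Q\Psi Q$ between different clusters are $(m_{ib}-\delta_{ab})(m_{ja}-\delta_{ab})/(2\delta_{ab})$, and the others vanish. The vector $(m_{ib}-\delta_{ab})_{i\in\mathcal C_a}$ is a restriction of $2QG(h_b-h_a)$, so its norm is $O(\epsilon/\sqrt n)$. Thus $\|Q\Psi Q\|\lesssim\epsilon^2$ and $S^*\succeq\frac\theta2Q$. As $\Psi_{ij}\gtrsim1/n$ between clusters,

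$$\langle G,X-P\rangle=\langle S^*,X\rangle+\langle\Psi,X\rangle\gtrsim\nu+\mu .$$

The last claim follows by integrating along the segment from $P$ to $X$. □

## 3 GLOBAL OPTIMALITY FOR ANY NUMBER OF CLUSTERS

This section verifies the condition of Theorem 1 at all critical points of a random clustering problem simultaneously. Subsection 3.1 states the result, and Subsection 3.2 proves it.

### 3.1 The Similarity Model

Let $A$ be symmetric, with independent $[0,1]$-valued entries on and above the diagonal. Their mean is $\alpha_a$ inside $\mathcal C_a$ and $\beta$ between clusters. Bernoulli entries give the stochastic block model. Put

$$\alpha=\max_a\alpha_a,\qquad\rho_a=n_a(\alpha_a-\beta),\qquad\tau^*=\min_a\frac{2\rho_a}{K+n/n_a}.$$

Two objectives are considered:

$$g_1(X)=\tfrac12\|A-X\|_F^2+\lambda\,\mathrm{Tr}(X),$$

$$g_2(X)=\tfrac12\|A-X\|_F^2+\langle\mathrm{Diag}(A\mathbf 1)-\gamma I,X\rangle .$$

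The first is the objective of [1], [13] for a fully observed matrix. The second weights the trace by the degrees, which accommodates clusters of different sizes and densities.

**Theorem 2.** *For every $\theta\in(0,1/2)$ there is a constant $c$ with the following property. Assume that*

$$n_a\ge\theta n,\qquad\alpha_a-\beta\ge\theta\alpha\quad\text{for all }a,\qquad n\alpha\ge c\log n,$$

*and let $\theta\tau^*\le\tau\le(1-\theta)\tau^*$. Take either $g=g_2$ with $\gamma=n\beta+\tau$ or, when all $\rho_a$ equal $\rho$, $g=g_1$ with $\lambda=\rho-\tau$. Then, with probability $1-O(1/n)$, the matrix $P$ is the unique solution of (1), and for every $p\ge K$ every second-order critical point of (2) satisfies $YY^T=P$.*

For identical clusters, the theorem covers any fixed ratio $\lambda/\rho\in(1-1/K,1)$. The condition $p\ge K$ is necessary because $P$ has rank $K$. The order $\log n$ is necessary for exact recovery from Bernoulli entries [18].

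### 3.2 Proof of the Main Theorem

The proof first bounds $d_i$ in terms of the noise $(EY)_i$ acting on row $i$. This noise is hard to estimate, because $Y$ is an arbitrary critical point and depends on the data. The remedy is to show that every critical point minimizes a member of a $K^2$-parameter family of strongly convex functions, to which a leave-one-out argument applies.

We use the following consequence of [16, Theorem 5], applied to half of the off-diagonal part of $A$. If all means are at most $\alpha$ and $n\alpha\ge c_0\log n$, then with probability at least $1-1/n$,

$$\|A-\mathbb EA\|\le c_1\sqrt{n\alpha},\tag{8}$$

where $c_1$ depends only on $c_0>0$.

*Proof of Theorem 2:* Adding $\beta\mathbf 1^TX\mathbf 1$ to $g$ only shifts $\sigma$. Make this change, and divide $g$, $\rho_a$ and $\tau$ by $n\alpha$, keeping their names. The gradient becomes

$$G=\kappa X+\Lambda Q-\tau P-E .$$

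Here $\kappa=1/(n\alpha)$, and $\Lambda$ is diagonal with the value $\lambda_a=\rho_a-\tau$ on $\mathcal C_a$. With $N=(A-\mathbb EA)/(n\alpha)$, the noise is $E=N$ for $g_1$ and $E=N-\mathrm{Diag}(N\mathbf 1)$ for $g_2$. The assumptions give $\theta^2\le\rho_a\le1$, $\tau\ge\theta^4$, and

$$\lambda_a-\frac\tau2\Big(K-2+\frac n{n_a}\Big)\ge\theta^3=:2\omega.\tag{9}$$

Fix a small $\epsilon$, and then take $c$ large. Then $\kappa\le\epsilon$. By (8) and Bernstein's inequality, with probability $1-O(1/n)$ we have $\|N\|\le\epsilon$ and $\|N\mathbf 1_b\|_\infty\le\epsilon$ for all $b$. On this event, using $A\ge0$ for the last bound,

$$\|E\|\lesssim\epsilon,\qquad\|E\mathbf 1_b\|_\infty\lesssim\epsilon,\qquad\|E\|_\infty\lesssim1.\tag{10}$$

The margins of $G$ are $\tau(1/n_a+1/n_b)+O(\epsilon/n)$. Hence every gradient on $\mathcal F$ is $(\theta',O(\epsilon))$-clustered, with $B=(\Lambda+\tau I)P$ and $\theta'$ depending only on $\theta$. By Lemma 2, $P$ is the unique solution of (1).

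**Lemma 3.** *Let $Y$ be first-order critical and $t_i=\sqrt n\,\|(EY)_i\|$. Under (10),*

$$\sqrt n\,\|Y_i\|\lesssim1+t_i,\qquad d_i\le\Lambda_{ii}-2\omega+O(\epsilon+t_i+t_i^2).$$

*Proof:* Let $i,j\in\mathcal C_a$ and $u=e_i-e_j$. Since $Pu=0$, inequality (7) reads

$$\kappa\|Xu\|^2+\lambda_a\|Y^Tu\|^2\le u^TEYY^Tu .$$

Therefore $\lambda_a\|Y_i-Y_j\|\le\|(EY)_i-(EY)_j\|$. Squaring and using (3) gives

$$\|\Lambda QY\|_F\le\|EY\|_F\lesssim\epsilon(\sqrt K+\|QY\|_F).$$

Thus $\|Y\|_F\lesssim1$ and $\|EY\|_F\lesssim\epsilon$. Averaging over $j$ instead of squaring gives $\sqrt n\,\lambda_a\|(QY)_i\|\le t_i+O(\epsilon)$. Since $\|(PY)_i\|\le n_a^{-1/2}$, the first claim follows.

The matrix $H=\Lambda Q-E$ consequently satisfies $\|HY\|_F\lesssim\epsilon$ and $\sqrt n\|(HY)_i\|\lesssim t_i+\epsilon$. Using $H\mathbf 1=HYY^T\mathbf 1$ and $\|Y^T\mathbf 1\|=\sqrt n$, we obtain

$$\mathcal D_i(H)\le\sqrt n\|(HY)_i\|+\|HY\|_F\big(\|Y\|_F+n\|Y_i\|^2\big)+n\|(HY)_i\|\|Y_i\|\lesssim\epsilon+t_i+t_i^2 .$$

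Next, $2X^2-X^3\succeq J$ and $\mathrm{Tr}(X^2)\ge1$ give $\mathcal D_i(X)\le0$. Also, $(I-X)P(I-X)\succeq0$ gives $2(PX)_{ii}-(XPX)_{ii}\le1/n_a$, so that

$$\mathcal D_i(-P)\le-1+\frac K2+\frac n{2n_a}.$$

Since $\mathcal D_i$ is linear and $G=\kappa X-\tau P+H$, the second claim follows from (6) and (9). □

We now introduce the convex family. Let $\mathcal B$ be the set of symmetric $\Psi\ge0$ with $(\Psi\mathbf 1)_i\le\Lambda_{ii}-\omega$ for all $i$. For $W\in\mathbb R^{K\times p}$, define on $\{Z\in\mathbb R^{n\times p}:\mathbf 1^TZ=0\}$ the function

$$f_W(Z)=\langle\Lambda-E,ZZ^T\rangle+\frac\kappa2\|ZZ^T\|_F^2-2\langle UW,Z\rangle+\max_{\Psi\in\mathcal B}\langle-\Psi,J+ZZ^T\rangle .$$

For $\Psi\in\mathcal B$ and $\|E\|\le\omega/2$, we have $\Lambda-E-\Psi\succeq\frac\omega2I$. The quartic term is a multiple of the fourth power of a Schatten norm. Hence $f_W$ is $\omega$-strongly convex. By Danskin's theorem, its subgradients are the matrices

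$$2(I-J)\big[(\Lambda-E-\Psi)Z+\kappa ZZ^TZ-UW\big],\tag{11}$$

where $\Psi$ attains the maximum. Denote the minimizer by $Z_W$. Strong convexity gives $\|Z_W-Z_{W'}\|_F\lesssim\|W-W'\|_F$.

**Lemma 4.** *With probability $1-O(1/n)$, for all $p\ge K$ and all $\|W\|_F\le\sqrt K$,*

$$\|Z_W\|_{2,\infty}\lesssim n^{-1/2},\qquad\|EZ_W\|_{2,\infty}\lesssim\epsilon n^{-1/2}.$$

*Proof:* After a right rotation, only the first $K$ columns of $W$ are non-zero. Changing the sign of the other columns of $Z$ preserves $f_W$, so these columns of $Z_W$ vanish. It is therefore enough to treat $p=K$. By the Lipschitz bound and (10), it is also enough to treat $W$ in an $n^{-1/2}$-net of the ball. Such a net has at most $(3\sqrt{Kn})^{K^2}$ points.

Fix $W$ and write $Z=Z_W$. From $f_W(Z)\le f_W(0)=0$ we get $\|Z\|_F\lesssim1$. For some $\Psi\in\mathcal B$ the matrix (11) vanishes. Its bracket then has equal rows, and their norm is $O(n^{-1/2})$ because its Frobenius norm is $O(1)$. Choose $i$ with $\|Z_i\|$ largest, and take the inner product of row $i$ of the bracket with $Z_i$. The term containing $\kappa$ is non-negative, so

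$$\omega\|Z\|_{2,\infty}\le\|EZ\|_{2,\infty}+O(n^{-1/2}).\tag{12}$$

Now let $i$ be arbitrary. Form $E^{(i)}$ in the same way as $E$, after setting row and column $i$ of $N$ to zero. Let $Z^{(i)}$ be the corresponding minimizer if $\|E^{(i)}\|\le\omega/2$, and zero otherwise. The first case occurs on the event used for (10).

The matrix $Z^{(i)}$ is independent of row $i$ of $N$. Moreover, $(EZ^{(i)})_i=\sum_jN_{ij}w_j$, where $w_j=Z^{(i)}_j$ for $g_1$ and $w_j=Z^{(i)}_j-Z^{(i)}_i$ for $g_2$. We have $|N_{ij}|\le\kappa$ and $\sum_j\mathrm{Var}(N_{ij})\le\kappa$. Bernstein's inequality in each of the $K$ coordinates gives

$$\|(EZ^{(i)})_i\|\le\epsilon\|Z^{(i)}\|_{2,\infty},$$

except with probability $2K\exp(-c'\epsilon^2n\alpha)$, where $c'>0$ depends only on $\theta$. For large $c$, a union bound covers all $i$ and all points of the net.

By (11), $f_W$ has the subgradient $-2(I-J)(E-E^{(i)})Z^{(i)}$ at $Z^{(i)}$. Strong convexity yields

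$$\|Z-Z^{(i)}\|_F\lesssim\|(EZ^{(i)})_i\|+2\|N_i\|\,\|Z^{(i)}\|_{2,\infty}\lesssim\epsilon\|Z^{(i)}\|_{2,\infty}.$$

For small $\epsilon$, this implies $\|Z^{(i)}\|_{2,\infty}\le2\|Z\|_{2,\infty}$. Consequently,

$$\|(EZ)_i\|\le\|(EZ^{(i)})_i\|+\|E\|\,\|Z-Z^{(i)}\|_F\lesssim\epsilon\|Z\|_{2,\infty}.$$

Substitution in (12) proves both bounds. □

To finish the proof of the theorem, let $Y$ be any first-order critical point, with multiplier $\Phi$. Put $Z=(I-J)Y$, so that $X=J+ZZ^T$. Define $W$ by $UW=(\Lambda+\tau I)PZ$, and note that $\|W\|_F\le\sqrt K$. The equation $SZ=0$ implies that the expression (11) vanishes for $\Psi=\Phi$. However, $\Phi$ is not yet known to belong to $\mathcal B$.

Set $\Delta=Z-Z_W$ and $r_i=\sqrt n\,\|(E\Delta)_i\|$. Since $Y=JY+Z_W+\Delta$, Lemma 4 and (10) give $t_i\le r_i+O(\epsilon)$. Lemmas 3 and 4 then give

$$\sqrt n\,\|Z_i\|+\sqrt n\,\|\Delta_i\|\lesssim1+r_i.\tag{13}$$

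Lemma 3 also provides $r_0>0$, depending only on $\theta$, such that $d_i\le\Lambda_{ii}-\omega$ when $r_i\le r_0$, and $d_i\lesssim r_i^2$ when $r_i>r_0$.

Obtain $\Phi'$ from $\Phi$ by setting to zero the rows and columns with $r_i>r_0$, and put $\Phi''=\Phi-\Phi'$. Then $\Phi'\in\mathcal B$. It attains the maximum in $f_W(Z)$, because $X\ge0$ and $\langle\Phi',X\rangle=0$. Thus $2(I-J)\Phi''Z$ is a subgradient at $Z$. Also, $\langle\Phi''Z,Z\rangle=-\langle\Phi'',J\rangle\le0$. Strong convexity, Lemma 4 and (13) give

$$\|\Delta\|_F^2\lesssim\langle\Phi''Z,\Delta\rangle\le-\langle\Phi''Z,Z_W\rangle\lesssim\frac1n\sum_{i,j}\Phi''_{ij}(1+r_j)\lesssim\frac1n\sum_{i:\,r_i>r_0}d_ir_i\lesssim\frac1n\sum_ir_i^3.\tag{14}$$

The Riesz–Thorin theorem gives $\|Ex\|_3^3\le\|E\|^2\|E\|_\infty\|x\|_3^3$ for every vector $x$. Apply it to $x=\Delta\xi$ and average over a standard Gaussian $\xi\in\mathbb R^p$. With (10) and (13), and separating the rows with $r_i\le1$ from the others, we obtain

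$$\sum_ir_i^3\lesssim\epsilon^2\sum_i\big(\sqrt n\,\|\Delta_i\|\big)^3\lesssim\epsilon^2\Big(n\|\Delta\|_F^2+\sum_ir_i^3\Big).$$

For small $\epsilon$, the last sum can be absorbed on the left. Then (14) becomes $\|\Delta\|_F^2\lesssim\epsilon^2\|\Delta\|_F^2$, which forces $\Delta=0$.

It follows that $d_i\le\Lambda_{ii}-\omega$ for every $i$. A unit vector $v=Qv$ is orthogonal to $\mathbf 1$, so $v^TTv\ge\omega-\|E\|>0$. Hence $T$ has at most $K$ non-positive eigenvalues. By Theorem 1, every second-order critical point with $p\ge K$ solves (1), and therefore satisfies $YY^T=P$. □

## 4 THE LANDSCAPE AT THE RECOVERY THRESHOLD

Near the recovery threshold some nodes have small margins, which calls for a smaller trace penalty than the one in Theorem 2. Subsection 4.1 gives a deterministic result for all clustered gradients. Subsection 4.2 applies it to the stochastic block model.

### 4.1 A Deterministic Guarantee

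**Theorem 3.** *For every $\theta$ there are $\epsilon_0,c>0$ such that the following holds. Let $0<\epsilon\le\epsilon_0$ and $p\ge K$, and assume that every gradient of $g$ on $\mathcal F$ is $(\theta,\epsilon)$-clustered.*

1. *Every first-order critical point satisfies $YY^T=P$ or $s_K(Y)\le c\,\epsilon\,s_2(Y)$.*
2. *If $K=2$, every second-order critical point satisfies $YY^T=P$.*
3. *If $Y$ minimizes (2) among the feasible points within Frobenius distance $c\epsilon$ of it, then $YY^T=P$.*

*Proof:* Let $Y$ be first-order critical and $Z=(I-J)Y$. Summing (7) according to (3) gives

$$0\ge\mathrm{Tr}(QGX)=\mathrm{Tr}(Z^TQGZ)\ge(\theta-\epsilon)\nu-\epsilon\sqrt\nu\,\|PZ\|_F .$$

Since $\|Z\|=s_2(Y)\le1$, we obtain

$$\nu\lesssim\epsilon^2s_2(Y)^2.\tag{15}$$

In particular, $|\langle G,X\rangle|\le\|G\|(K+\nu)\lesssim1$. By (6), $d_i\lesssim1+n\|Y_i\|^2+n\|(GY)_i\|^2$. The rows of $PY$ and $GPY$ have norm $O(n^{-1/2})$, whereas $\|QY\|_F^2+\|GQY\|_F^2\lesssim\nu$. Hence $d=d'+d''$ for non-negative vectors with $\|d'\|_\infty\lesssim1$ and $\mathbf 1^Td''\lesssim n\nu$. For every $w\ge0$, therefore,

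$$d^Tw\lesssim\|w\|_1+n\nu\|w\|_\infty.\tag{16}$$

Put $F=XU$ and $\bar X=U^TXU$. The matrix $F$ is non-negative, and its rows have norm $O(n^{-1/2})$. Whenever $\bar X$ is invertible, define $V=F\bar X^{-1}-U$. Then

$$S(U+V)=0,\qquad U^TV=0,\qquad VU^T\mathbf 1=0,$$

where the last identity uses $\bar XU^T\mathbf 1=U^T\mathbf 1$. Equation (4) with $X'=P$ gives

$$\langle G,X-P\rangle+\langle\Phi,P\rangle=\mathrm{Tr}(U^TSV)=-\mathrm{Tr}(V^TSV).\tag{17}$$

The terms of $S$ that contain $\sigma$ contribute to neither trace.

**Lemma 5.** *There is $\mu_0>0$, depending only on $\theta$, such that $\mu\le\mu_0$ implies $X=P$.*

*Proof:* We have $\|F_i-U_i\|\lesssim\ell_i/\sqrt n$, and hence $\|\bar X-I\|=\|U^T(F-U)\|\lesssim\mu$. For small $\mu$, the matrix $\bar X$ is invertible. With $R=F\bar X^{-1}F^T$,

$$V_i=F_i-U_i+O(\mu/\sqrt n),\qquad R_{ij}=\langle F_i,F_j\rangle+O(\mu/n).\tag{18}$$

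The Schur complement $\Gamma=X-R$ satisfies $0\preceq\Gamma\preceq X$, $\Gamma U=0$ and $S\Gamma=0$. In particular, $\mathrm{Tr}(\Gamma)\le\nu$.

Call node $i$ marked if $\ell_i>\sqrt\mu$. There are at most $n\sqrt\mu$ marked nodes. Let $D$ be their diagonal indicator matrix. Subtracting $\mathrm{Tr}(S\Gamma D)=0$ from the right-hand side of (17) gives

$$\langle G,X-P\rangle=\langle\Phi,M\rangle-\mathrm{Tr}(V^TGV)-\mathrm{Tr}(G\Gamma D)-\sigma^T\Gamma D\mathbf 1,\tag{19}$$

where $M=VV^T-P+\frac12(D\Gamma+\Gamma D)$. The four terms are bounded in turn.

On the support of $\Phi$ we have $\Gamma_{ij}=-R_{ij}$. If both $i$ and $j$ are marked, (18) gives

$$M_{ij}=-\langle F_i,U_j\rangle-\langle U_i,F_j\rangle+O(\mu/n)\le O(\sqrt\mu\,\ell_i/n).$$

If $i$ is unmarked, then $\|V_i\|\lesssim\sqrt{\mu/n}$ and $\|V_j\|\lesssim(\ell_j+\mu)/\sqrt n$. Moreover, $-D_{jj}R_{ij}\le O(D_{jj}\mu/n)\le O(\sqrt\mu\,\ell_j/n)$. In all cases, $M_{ij}\le O(\sqrt\mu\,(\ell_i+\ell_j+\mu)/n)$ on the support of $\Phi$. By (16),

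$$\langle\Phi,M\rangle\le O\big(\sqrt\mu\,(\mu+\nu)\big).$$

Next, $\mathrm{Tr}(V^TGV)\ge0$ because $V=QV$. Since $B\Gamma=0$ and $\Lambda$ is diagonal and positive, $\mathrm{Tr}(G\Gamma D)\ge-\epsilon\nu$.

Finally, (5) gives $n\sigma=d''+b$ with $\|b\|_\infty\lesssim1$. We have

$$|b^T\Gamma D\mathbf 1|\le\|b\|\,\nu\,\|D\mathbf 1\|\lesssim n\nu\mu^{1/4}.$$

Since $X\ge0$ and $|R_{ij}|\lesssim1/n$, we also have

$$-(d'')^T\Gamma D\mathbf 1\le(d'')^TRD\mathbf 1\le O(n\nu\sqrt\mu).$$

Lemma 2 and (19) now give $\mu+\nu\lesssim(\mu^{1/4}+\epsilon)(\mu+\nu)$. For small $\mu_0$ and $\epsilon$, this forces $\mu=\nu=0$. □

Assume from now on that $X\ne P$, so that $\mu>\mu_0$.

*Part 1.* Let $\chi\le1$ be the smallest eigenvalue of $\bar X$. If $\chi>0$, the identity $V=QY(Y^TU\bar X^{-1})$ gives $\|V\|_F^2\le\nu/\chi$. The definition of $V$ gives $\|V\|_{2,\infty}\lesssim1/(\chi\sqrt n)$. Lemma 2, (17) and (16) yield

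$$\mu_0\lesssim\mathrm{Tr}\big(U^T(G-\Phi)V\big)\lesssim\|V\|_F+n^{-1/2}\sum_jd_j\|V_j\|\lesssim\sqrt{\nu/\chi}+\nu/\chi .$$

Hence $\chi\lesssim\nu$, which is also true for $\chi=0$. Therefore, by (15),

$$s_K(Y)\le s_K(PY)+\|QY\|\le\sqrt\chi+\sqrt\nu\lesssim\epsilon s_2(Y).$$

*Part 2.* For $K=2$ and $c\epsilon<1$, Part 1 gives $s_2(Y)=0$. Thus $X=J$, so that $\Phi=0$ and the slack matrix is unique. Second-order criticality along $v\xi^T$, with $\xi\ne0$, $Y\xi=0$ and $v$ arbitrary, gives $S\succeq0$. Then (4) gives $\langle G,J-P\rangle\le0$, contrary to Lemma 2.

*Part 3.* A point as in the statement is first-order critical, so it suffices to find a better feasible point near $Y$. The matrix $X_0=PXP$ is feasible and has the same $\mu$ as $X$. Every clustered gradient $G'$ satisfies

$$\langle G',X-X_0\rangle=\langle G',QXQ\rangle+2\langle G',QXP\rangle\ge-2\epsilon\sqrt{K\nu}.$$

Hence $g(X_0)\le g(X)+O(\epsilon^2)$. Along $X_t=(1-t)X_0+tP$, Lemma 2 gives $g(X_0)-g(X_t)\gtrsim\mu_0t$. Therefore $g(X_t)<g(X)$ for some $t\lesssim\epsilon^2$.

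Since $p\ge K$, there is a singular value decomposition $U^TY=O_1\Sigma O_2^T$ with $O_2\in\mathbb R^{p\times K}$ and $\Sigma\preceq I$. The matrix

$$Y_t=UO_1\big((1-t)\Sigma^2+tI\big)^{1/2}O_2^T$$

factors $X_t$, and $\|Y_t-Y\|_F\le\sqrt{Kt}+\sqrt\nu\lesssim\epsilon$. □

### 4.2 The Stochastic Block Model

Consider Bernoulli entries and $K$ equal clusters, with means $\alpha_0\log n/n$ inside clusters and $\beta_0\log n/n$ between them. The numbers $K$ and $\alpha_0>\beta_0>0$ are fixed. No method recovers the partition with probability tending to one if $\sqrt{\alpha_0}-\sqrt{\beta_0}<\sqrt K$ [18].

**Corollary 1.** *Let $\sqrt{\alpha_0}-\sqrt{\beta_0}>\sqrt K$. Take $g=g_1$ with $\lambda=\eta\log n$, where $\eta$ is fixed and*

$$0<\eta\log(\alpha_0/\beta_0)<(\sqrt{\alpha_0}-\sqrt{\beta_0})^2/K-1 .$$

*With probability tending to one, $P$ is the unique solution of (1), and the conclusions of Theorem 3 hold for all $p\ge K$ with $\epsilon=O(1/\sqrt{\log n})$. The constants depend only on $K,\alpha_0,\beta_0,\eta$.*

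*Proof:* Divide $g$ by $\log n$, and take

$$\Lambda=\eta I,\qquad B=\frac{\mathbb EA}{\log n},\qquad E=\frac{A-\mathbb EA-X}{\log n}.$$

The bound on $\|E\|$ follows from (8). All degrees are $O(\log n)$ with probability tending to one, which bounds $\|G\|$ and $\|G\mathbf 1_b\|_\infty$. By (8), uniformly in $X\in\mathcal F$, $i\in\mathcal C_a$ and $b\ne a$,

$$\frac n{2K}\,m_{ib}=\frac{(A\mathbf 1_a)_i-(A\mathbf 1_b)_i}{\log n}-\eta+o(1).$$

By the Chernoff bound with parameter $\frac12\log(\alpha_0/\beta_0)$, the fraction on the right is at most $2\eta$ with probability at most

$$n^{\eta\log(\alpha_0/\beta_0)-(\sqrt{\alpha_0}-\sqrt{\beta_0})^2/K}=o(1/n).$$

A union bound gives the margin condition, and Lemma 2 and Theorem 3 apply. □

## 5 SPURIOUS LOCAL MINIMA FOR THREE OR MORE CLUSTERS

This section shows that Part 2 of Theorem 3 does not extend to $K\ge3$. In the construction, $K-1$ clusters are merged. A bounded number of nodes occupies all the spare columns of $Y$ and prevents these clusters from separating.

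**Theorem 4.** *For every $K\ge3$ there is $\theta>0$ such that, for all $p\ge\max(K,4)$ and $\epsilon>0$, there are a dimension $n$ and a $(\theta,\epsilon)$-clustered matrix $C$ with the following property. For $g(X)=\langle C,X\rangle$, problem (2) has a local minimizer $Y$ with $g(YY^T)\ge g(P)+1$ and $s_3(Y)\le\epsilon$.*

*Proof:* Put $q=p-2\ge2$. The construction has an integer parameter $m\to\infty$, and asymptotic notation in this proof refers to that limit, with $K$ and $p$ fixed.

*The point.* For $k\le q$, choose distinct rationals $r_k\in(1,2)$. Choose linearly independent unit vectors $f_k^+=f_k^-\in\mathbb R^q$ close to $e_1$. For $q<k\le2q+1$, put

$$r_k=2,\qquad f_k^\pm=\big(\sqrt{1+\|u_k\|^2},\ \pm u_k\big),$$

where $mu_k$ runs through $0,e_1,\dots,e_{q-1},-e_1\in\mathbb R^{q-1}$. These last $q+1$ vectors $f_k^-$ are affinely independent.

Take disjoint non-empty sets $\mathcal O_k^\pm$ of fixed sizes with $|\mathcal O_k^+|=r_k^8|\mathcal O_k^-|$, and let $\mathcal O$ be their union. The clusters $\mathcal C_1,\dots,\mathcal C_{K-1}$ have size $m$ and union $\mathcal M$. The last cluster is $\mathcal C_K=\mathcal M'\cup\mathcal O$, where $|\mathcal M'|=|\mathcal M|$. Define the rows of $Z=[x,W]\in\mathbb R^{n\times(1+q)}$ by

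$$Z_i=\begin{cases}(-r_k,\ r_k^2f_k^-),&i\in\mathcal O_k^-,\\(2/r_k,\ r_k^{-2}f_k^+),&i\in\mathcal O_k^+,\\(1/2,\ 0),&i\in\mathcal M,\\(-1/2,\ 0)-|\mathcal M'|^{-1}\sum_{j\in\mathcal O}Z_j,&i\in\mathcal M'.\end{cases}$$

Put $Y=n^{-1/2}[\mathbf 1,Z]$. Then $X\mathbf 1=\mathbf 1$, $nX_{ij}=1+\langle Z_i,Z_j\rangle$, and $s_3(Y)\le\|W\|/\sqrt n\to0$.

On $\mathcal O_k^-\times\mathcal O_l^+$, with $t=r_k/r_l$,

$$nX_{ij}=(1-t)^2+t^2\big(\langle f_k^-,f_l^+\rangle-1\big).$$

This vanishes for $k=l$. It is non-negative for $k,l>q$ by the Cauchy–Schwarz inequality. It is positive for $r_k\ne r_l$ once all the vectors are close enough to $e_1$. On $\mathcal O_k^-\times\mathcal M$ we have $nX_{ij}=1-r_k/2\ge0$, with equality on $\mathcal T\times\mathcal M$, where $\mathcal T=\bigcup_{k>q}\mathcal O_k^-$. Apart from the transposed blocks, all other entries are positive for large $m$. Thus $Y$ is feasible.

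*The cost.* Let $\Phi_0$ equal $(|\mathcal O_k^-||\mathcal O_k^+|)^{-1/2}$ on each $\mathcal O_k^-\times\mathcal O_k^+$, and let $\Phi_1$ equal $n^{-2}$ on $\mathcal T\times\mathcal M$. Both are extended symmetrically and vanish elsewhere. Then $\|\Phi_0\|=1$ and $\|\Phi_0+\Phi_1\|_\infty\le17$.

Let $v$ equal $1$ on $\mathcal M$ and $-1$ on $\mathcal C_K$. Let $P_2$ be the orthogonal projector onto $\mathrm{span}(\mathbf 1,v)$, and put $H=P-P_2$. The projector $H$ is supported on $\mathcal M\times\mathcal M$, and $HY=0$. With $\Pi$ the projector onto the orthogonal complement of the range of $Y$, define

$$C_0=\Phi_0+\Phi_1+\Pi(I-\Phi_0)\Pi,\qquad C=C_0-1000H .$$

*Local minimality.* We have $g(X)=0$. Let $Y'$ be feasible and close to $Y$, and put $X'=Y'Y'^T$ and $s=\langle\Phi_1,X'\rangle\ge0$. Then

$$g(X')\ge s-1000\|HY'\|_F^2 .$$

For $j\in\mathcal T$, the vector $HY'(Y'^Te_j)=HX'e_j$ has norm at most $n^2s$. Moreover, $HY'(Y'^T\mathbf 1)=H\mathbf 1=0$. By affine independence, the vectors $Y^Te_j$, $j\in\mathcal T$, together with $Y^T\mathbf 1=\sqrt n\,e_1$, span $\mathbb R^p$. Hence $\|HY'\|_F\le Ls$ on a neighborhood of $Y$, for some constant $L$. Since $s\to0$ as $Y'\to Y$, we get $g(X')\ge s-1000L^2s^2\ge0$ near $Y$.

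*The noise.* Let $W_0$ be obtained from $W$ by setting all $u_k$, and all rows outside $\mathcal O$, to zero. Then $\|W-W_0\|\to0$, the rank of $W_0$ is $q$, and the choice of sizes gives $\Phi_0W_0=W_0$. The vector $y=v-2x$ satisfies $\|y\|=O(1)$ and $\|y\|_\infty\le5$.

Thus the basis $[\mathbf 1/\sqrt n,\,2x/\sqrt n,\,W]$ of the range of $Y$ is within $o(1)$ of $[\mathbf 1/\sqrt n,\,v/\sqrt n,\,W_0]$. The Gram matrix of the latter tends to the invertible block-diagonal matrix with blocks $1$, $1$ and $W_0^TW_0$. If $P_0$ projects onto the range of $W_0$, it follows that $\Pi=I-P_2-P_0+o(1)$ in operator norm. Since $(I-\Phi_0)P_0=0$ and $\|\Phi_0P_2\|\to0$,

$$C_0=I-P_2-E,\qquad\|E\|\to0.\tag{20}$$

This is the required decomposition of $C$, with $\Lambda=I$ and $B=P_2+1000H$. It also gives $g(P)=-999(K-2)+o(1)$.

*The margins.* On the range of $Y$, the matrix $C_0$ acts as $\Phi_0+\Phi_1$. Hence $\|C_0\mathbf 1\|_\infty\le17$ and $\|C_0x\|_\infty\le34$. By (20), $\|C_0y\|_\infty\le6$ for large $m$, so that $\|C_0v\|_\infty\le74$. Furthermore, $C_0H=H$. Since

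$$\mathbf 1_K=\frac{\mathbf 1-v}2,\qquad\mathbf 1_b=\frac{\mathbf 1+v}{2(K-1)}+H\mathbf 1_b\quad(b<K),$$

we obtain $\|C_0\mathbf 1_b\|_\infty\le50$ for all $b$. Therefore $|m_{ib}(C_0)|\le300/m$. On the other hand, for $i\in\mathcal C_a$,

$$m_{ib}(-H)=\|H(h_a-h_b)\|^2\ge\frac1{2m}.$$

All margins of $C$ are thus at least $200/m$. The norms $\|C\|$ and $\|C\mathbf 1_b\|_\infty$ are bounded by absolute constants, and $m/n\to1/(2K-2)$. Hence $\theta$ can be chosen to depend only on $K$, and a large $m$ completes the proof. □

The same example shows that a factor with numerically negligible trailing singular values need not be close to optimal. The stopping rule based on approximate rank deficiency in [1, Section 5] therefore needs an additional check, such as the one in Theorem 1.

## 6 CONCLUSION

This manuscript shows that the factorized clustering problem can be free of spurious second-order critical points already at the rank of its solution. The result holds for any fixed number of clusters at logarithmic degrees, with a suitable trace penalty. At the sharp recovery threshold it holds exactly for two clusters, and up to a vanishing radius for more. Theorem 4 uses worst-case noise, so it leaves open whether the radius can be removed in the random model. The case $K=p=3$ of that theorem and quantitative versions for approximate critical points also remain open.
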